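# Tight Bounds for Dynamic Spatial Layouts of Bounded-Degree Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a spatial computer, a message costs energy equal to the distance it travels on a two-dimensional processor grid. Baumann et al. store a tree along a space-filling curve so that neighbors are at constant average distance, and they ask for layouts that support updates. We determine how many vertices such a layout must relocate, for bounded-degree trees stored in a square of linear area.

Under insertions and deletions of leaves and degree-two vertices, the optimal deterministic cost is $\Theta(\log\log n)$ amortized relocations per update. The lower bound assumes no particular form of layout and holds already for leaf insertions into a binary tree. More generally, average distance $O(L)$ costs $\Theta(\log(\log n/\log L))$ for $2\le L\le n^{\varepsilon}$, where $\varepsilon$ is a small constant. Against an oblivious adversary, we give a Las Vegas algorithm with $O(1)$ expected amortized relocations. If an update may regraft an entire subtree, the cost rises to $\Theta(\sqrt n)$, with or without randomization.

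## I. Introduction

In spatial architectures, the cost of an algorithm depends on where its data is stored. Baumann et al. [1] solve this placement problem for static trees. Their *light-first order* is a depth-first order that visits smaller subtrees first. When it is laid along a Hilbert curve, sending a message over every edge of a bounded-degree tree takes $O(n)$ energy. This bound underlies their treefix sum algorithm.

The layout must be computed in advance, and its authors leave dynamic updates to future work. Light-first order itself is expensive to maintain. If the two subtrees of the root have nearly equal size, a constant number of leaf insertions reverses their order. Every vertex of one subtree must then move, even if the layout contains gaps. We ask how much better an arbitrary layout can do.

### A. Methodology

We use the energy measure of the spatial computer model [2]. Each processor stores at most one vertex. After every update, the tree must fit in a square of linear area and have small total edge length. The cost of an update is the number of vertices that change processor, as in list labeling. Each such *relocation* forces a vertex's data to be shipped and its neighbors' references to be rewritten.

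### B. Limitations of State-of-the-Art

*Static layouts.* Linear-area layouts of binary trees go back to Leiserson [3] and Valiant [4]. Like light-first order, they assume that the tree is known. Rebuilding after every $\sqrt n$ updates preserves linear energy, at $O(\sqrt n)$ amortized relocations.

*List labeling.* One could instead keep some depth-first order along the curve, with gaps. For a path whose edges are subdivided, this is list labeling. In linear space it costs $\Theta(\log^2 n)$ relocations deterministically [5], [6]. With randomization, the cost is $\Omega(\log n)$ [7], and this is attained up to a polynomial in $\log\log n$ [8]. These lower bounds depend on the prescribed order and do not apply to general layouts.

*Cache-oblivious lists.* The closest upper bound we know is by Bender, Cole, Demaine, and Farach-Colton [9]. They store a linked list partly out of order. At the price of slightly slower traversals, updates take $O(\lceil(\log\log n)^{2+\varepsilon}/B\rceil)$ amortized transfers of blocks of size $B$. Their result concerns paths and a different cost model.

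*Hypercubes.* Growing binary trees can be embedded well in hypercubes using randomization [10], [11] or relocation. Heun and Mayr [12] deterministically achieve constant dilation, unit load, and constant expansion in constant amortized time per new leaf. We show that constant deterministic cost is impossible on the grid, even when only the average edge length is bounded.

### C. Key Insights and Contributions

Table I summarizes our bounds.

**Table I.** Amortized relocations for bounded degree, linear area, and linear energy. Randomized bounds are expectations against an oblivious adversary.

| Updates | Layout | Deterministic | Randomized |
|---|---|---|---|
| Local | depth-first order | $\Omega(\log^2 n)$ [6] | $\Omega(\log n)$ [7] |
| Local | arbitrary | $\Theta(\log\log n)$ (Thms. 1, 2) | $O(1)$ (Thm. 3) |
| With regrafts | arbitrary | $\Theta(\sqrt n)$ (Thm. 4) | $\Theta(\sqrt n)$ (Thm. 4) |

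Our main result is the lower bound. As in list labeling [6], [13], the adversary inserts into nested dense regions, which forces vertices out of each region. Without an order constraint, however, a single long move could leave all the regions at once. We prevent this by making each region a sparse, scattered sample of the previous one. A vertex that moves far must take a large part of the tree with it, and almost none of that part lies in the sample. The algorithm therefore pays separately at $\Omega(\log\log n)$ distance scales.

The matching algorithm combines unordered pieces of rapidly growing sizes [9], density thresholds [5], and Frederickson's tree partitions [14]. It never rebalances a region. An overloaded region just hands one piece to a sibling.

The randomized algorithm draws each digit of a vertex's address at random. A growing cluster redraws its digit once, at a random point on a logarithmic scale of sizes. The costs of the levels then form a geometric series.

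### D. Limitations of the Proposed Approach

We count relocations and do not charge for deciding which vertices to move. This strengthens the lower bounds, but our algorithms are placement rules and not distributed implementations. All update bounds are amortized. Our layouts do not keep subtrees contiguous, which the lowest common ancestor algorithm of [1] requires.

## II. Background

### A. Model of Computation

A **layout** of a tree $T=(V,E)$ is an injective map $p:V\to\mathbb Z^2$. The length of an edge $uv$ is the Manhattan distance $|p(u)-p(v)|$. The **energy** of the layout is the total length of its edges. The layout has **area** $A$ if it lies in a square $\{0,\dots,\sigma-1\}^2$ with $\sigma^2\le A$.

The tree starts as a single vertex, and its maximum degree never exceeds a constant $\Delta\ge3$. A **local update** inserts a leaf, subdivides an edge, or performs the inverse of one of these operations. A **regraft** deletes an edge and reconnects the two components by a new edge.

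An algorithm outputs a layout after each update, without knowing the later updates. A **relocation** is a change in the position of an existing vertex. An **oblivious** adversary fixes all updates in advance. Logarithms are to base two unless stated otherwise.

### B. Trees

We use the following result of Baumann et al. [1, Theorem 1].

**Fact 1.** *A bounded-degree tree with $k$ vertices, stored in light-first order on $k$ consecutive positions of a Hilbert curve, has energy $O(k)$.*

The same bound holds for a forest whose components are stored one after another. We also need a standard partition in the style of [14].

**Lemma 1.** *Let $b$ be a positive integer. A tree of maximum degree $\Delta$ with at least $b$ marked vertices can be partitioned into connected parts, each with between $b$ and $\Delta b$ marked vertices.*

*Proof.* Root the tree at a leaf. While at least $b$ marks remain, remove a lowest rooted subtree with at least $b$ marks. It has at most $(\Delta-1)(b-1)+1$ marks. Join the remainder, which has fewer than $b$ marks, to the last part removed. ∎

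### C. Tail Bounds

Let $X$ be a sum of independent variables $X_i\in[0,x_i]$, and let $\mu=\mathbb E X$. Hoeffding's inequality states that
$$\Pr[|X-\mu|\ge t]\le2\exp\left(-2t^2\Big/\sum x_i^2\right).$$
If all $x_i\le w$, Bernstein's inequality gives
$$\Pr[X\ge\mu+t]\le\exp\left(-t^2/(2w\mu+2wt/3)\right).$$

## III. The Lower Bound

**Theorem 1.** *For every constant $C\ge1$ there are $c,\varepsilon>0$ such that the following holds for all large $n$ and all $2\le L\le n^\varepsilon$. Suppose a deterministic algorithm maintains area $Cn$ and energy at most $Ln$ for binary trees with at most $n$ vertices. Then some sequence of fewer than $n$ leaf insertions causes at least*
$$c\,n\log\frac{\log n}{\log L}$$
*relocations.*

The algorithm may know $n$ and use its full area and energy budgets from the start. Our adversary inspects only the current layout. The bound therefore also applies to randomized algorithms that always meet the budgets, if the adversary can see their layouts.

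### A. Scales and Jumps

Let $\Lambda$ be the least power of two that is at least $\max(L,2^{\sqrt{\log n}})$. The energy is always at most $\Lambda n$. Set
$$R=\lceil104+16\log(20C)\rceil,\qquad h=\left\lfloor\tfrac14\log_{R+1}\frac{\log n}{\log\Lambda}\right\rfloor,$$
$$G=2^{(\log n)^{1/8}},\qquad K=G^2,\qquad m=\lfloor n/4\rfloor.$$
Take $\varepsilon=(R+1)^{-4}/2$. Since $\log\Lambda\le2\max(\log L,\sqrt{\log n})$, we have $h\ge1$ and $h=\Omega(\log(\log n/\log L))$. It suffices to force $\Omega(hn)$ relocations.

For $j\ge1$, define
$$\rho_j=\Lambda^{8^j},\qquad r_j=\Lambda\rho_j,$$
and let $r_0=1$. A **$j$-square** is an aligned square of side $r_j$. Each $j$-square is a union of $(j-1)$-squares.

We have $(R+1)^h\le(\log n)^{1/8}$ and $\log n/\log\Lambda\ge8^{4h}$. Hence, for large $n$,
$$2^{(R+1)^h}\le G,\quad K\ge\max(2^{R+4},2hG),\quad(8K)^{h+1}\le\Lambda,\quad\rho_{h+1}\le\sqrt n.\tag{1}$$

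To **split** a leaf is to insert two children below it. The adversary works in **steps**, each of which splits a set of existing leaves.

Let $p$ and $p'$ be the layouts before and after a step, and let $x$ be a leaf after the step. Its *predecessor* $x^-$ is its parent if $x$ is new, and $x$ itself otherwise. The **jump** of $x$ in this step is $|p'(x)-p(x^-)|$.

Let $M_t$ be the number of vertices that exist before step $t$ and have a different position after it. The algorithm makes at least $M=\sum_tM_t$ relocations.

**Lemma 2.** *In step $t$, at most $2M_t+n/\Lambda^3$ leaves jump at least $\rho_1$.*

*Proof.* A vertex is the predecessor of at most two leaves. If the predecessor of a jumping leaf keeps its position, then the leaf is new and its jump equals the length of its edge. At most $\Lambda n/\rho_1\le n/\Lambda^3$ edges have length at least $\rho_1$. ∎

### B. The Adversary

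The adversary needs a region that meets every large part of the tree in only a small fraction. We write $|U|$ for the number of processors in a region $U$.

**Lemma 3.** *Let $1\le j\le h$. Let $S$ be a set of at least $r_j^3$ leaves stored in a union $U$ of $j$-squares. There are a partition of the tree into connected clusters and a union $U'\subseteq U$ of $j$-squares such that:*

1. *$|U'|\le2|U|/K$.*
2. *If a cluster contains $z$ leaves of $S$, then $r_j^3\le z\le3r_j^3$, and between $z/(2K)$ and $2z/K$ of these leaves lie in $U'$.*

*Proof.* Apply Lemma 1 with $S$ marked. Include each $j$-square of $U$ independently with probability $1/K$. By Markov's inequality, the first property fails with probability at most $1/2$.

A square holds at most $r_j^2$ leaves. By Hoeffding's inequality, a given cluster violates the second property with probability at most
$$2\exp\left(-\frac{2(z/2K)^2}{z\,r_j^2}\right)\le2\exp\left(-\frac{r_j}{2K^2}\right)\le2e^{-\Lambda}<\frac1{2n}.$$
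There are at most $n$ clusters, so some choice satisfies both properties. ∎

The procedure $\text{Phase}(j,S,U)$ takes a **level** $j$ and a set $S$ of leaves stored in a union $U$ of $j$-squares. Its **density** is $|S|/|U|$, which is at most $1$.

For $j=0$, the procedure performs one step, splitting any $\lceil|S|/K\rceil$ leaves of $S$.

For $j\ge1$, it first fixes clusters and a region $U'$ as in Lemma 3. Let $W$ consist of the $j$-squares of $U'$ together with their eight neighbors each, so that $|W|\le18|U|/K$. We use three terms:

- The **founders** are the leaves of $S$ in $U'$.
- The **population** is the set of current leaves that descend from founders. An unsplit founder counts as its own descendant.
- A member of the population is **lost** once it has jumped at least $\rho_j$ in some step of this phase.

The phase then runs **rounds** $i=0,\dots,R$. Let $P$ be the population at the start of a round. The round repeats the following until it has made at least $|P|/2$ splits:

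1. If at least $|P|/4$ members of the current population are lost, **stop** the phase.
2. Otherwise, let $A$ be the set of members of $P$ that are neither split nor lost. Call $\text{Phase}(j-1,A,W)$.

A phase splits only members of its population, and each split increases the population by one. A phase that finishes round $R$ is **complete**.

**Lemma 4.** *A leaf that is lost in a phase is not split during the rest of that phase.*

*Proof.* Suppose $x$ jumps at least $\rho_j$ in a level-$j$ phase and is split in a later step of it. Take the innermost phase that contains both steps. Its level $j'$ satisfies $1\le j'\le j$, so $x$ is lost in this phase too. The two steps belong to different calls made by this phase. Since $x$ is already a leaf when the later call begins, it must belong to that call's set $A$. But $A$ contains no lost leaf. ∎

**Lemma 5.** *Let $0\le j\le h$ and $m/(8K)^{h-j}\le|S|\le2m$. Then $\text{Phase}(j,S,U)$ is well defined and has the following properties.*

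1. *It makes at most $|S|/4$ splits, and each of its steps makes at least $m/\Lambda$.*
2. *The subtree grown below each leaf of $S$ has height at most $(R+1)^j$, and hence at most $G$ leaves.*
3. *At any time in a round with initial population $P$, the phase has made at most $2|P|$ splits in total.*
4. *If the phase has density $\delta$, every call in round $i$ has density at least $(3/2)^i\delta/144$.*

*Proof.* We use induction on $j$. The case $j=0$ follows from (1).

Let $j\ge1$. Lemma 3 applies because $|S|\ge m/\Lambda\ge r_j^3$. The number $f$ of founders satisfies $|S|/(2K)\le f\le2|S|/K$.

Before each call, fewer than $|P|/2$ members of $P$ are split and fewer than $|P|/4$ are lost. Thus
$$|A|\ge|P|/4\ge|S|/(8K).$$
By induction, each call makes at most $|P|/4$ splits. A round therefore makes at most $|P|$ splits, and in round $i$ we have
$$(3/2)^if\le|P|\le2^if\le|S|/8.$$
The population stays at most $2|P|$ during the round. This proves properties 1 and 3.

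We must also check that $A$ lies in $W$ when a call begins. By the bounds for the earlier calls, at most $\Lambda$ steps of the phase have passed. Trace a member of $A$ back through its predecessors to a founder. By Lemma 4, every jump in this chain is less than $\rho_j$. The member is therefore within distance $\Lambda\rho_j=r_j$ of $U'$, so it lies in $W$.

Leaves created in a round are not passed to later calls of that round. Each round thus adds at most $(R+1)^{j-1}$ to the height, which proves property 2. Finally,
$$\frac{|A|}{|W|}\ge\frac{(3/2)^i|S|}{8K}\cdot\frac{K}{18|U|}=\frac{(3/2)^i\delta}{144}.\qquad∎$$

The adversary first uses splits to build any tree with $m$ leaves. It then repeatedly calls $\text{Phase}(h,S,U)$, where $S$ is the set of all current leaves and $U$ is the union of the $h$-squares that meet the algorithm's square. It ends as soon as a call returns with at least $m/2$ splits made by these phases in total. Only steps inside the phases are counted below.

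Let $I$ be the number of splits made by the phases. Each top-level call has $m\le|S|<3m/2$, so $m/2\le I<m$. The tree has $2(m+I)-1<n$ vertices, and there are at most $\Lambda$ steps. The algorithm's square has side at least $\sqrt m\ge r_h$, so $|U|\le4Cn$. Every top-level phase therefore has density at least $1/(20C)$.

### C. Counting Losses

A **loss** is a pair consisting of a phase of level at least $1$ and a leaf that is lost in it. Since densities cannot exceed $1$, there must be many losses.

**Lemma 6.** *There are at least $hI/16$ losses.*

*Proof.* Each split belongs to one phase of every level. Let $i_j$ be the round of its level-$j$ phase in which it occurs. Its level-$0$ phase has density at most $1$, so Lemma 5 gives
$$\frac{(3/2)^{i_1+\dots+i_h}}{20C\cdot144^h}\le1.$$
Hence
$$\sum_ji_j\le13h+2\log(20C)\le hR/8.$$
At most $h/8$ of the levels have $i_j=R$.

Consider the $hI$ pairs consisting of a split and a phase of level at least $1$ that contains it. In at most $hI/8$ of them, the split occurs in round $R$. By property 3 of Lemma 5, a complete phase makes at least a quarter of its splits in round $R$. Complete phases thus account for at most $hI/2$ pairs, and stopped phases account for at least $hI/2$.

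A stopped phase has at least $|P|/4$ losses and at most $2|P|$ splits. It therefore has at least one loss per eight splits. ∎

Lemma 2 alone does not bound the number of losses, because one long jump can cause a loss on many levels. The next lemma shows that such jumps are expensive.

**Lemma 7.** *Fix a step $t$ and a level $1\le j\le h$. At most $M_t/h+n/\Lambda^3$ members of the population of the current level-$j$ phase jump at least $\rho_{j+1}$ in this step.*

*Proof.* Extend each cluster of the phase by the vertices that have since grown below its leaves. The clusters remain disjoint and connected. A cluster that started with $z$ leaves of $S$ has at most $2z/K$ founders. By Lemma 5 and (1), it contains at most $2zG/K\le z/h$ members of the population.

Call a cluster *loose* if its edges have total length at least $\rho_{j+1}/2$ before or after the step. At most $4\Lambda n/\rho_{j+1}$ clusters are loose. Since $r_j^3\le\rho_j^4$ and $\rho_{j+1}=\rho_j^8$, the number of members in loose clusters is at most
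$$\frac{4\Lambda n}{\rho_{j+1}}\cdot3r_j^3\le\frac{12\Lambda n}{\rho_j^4}\le\frac n{\Lambda^3}.$$

Now suppose a member $x$ of a cluster that is not loose jumps at least $\rho_{j+1}$. If some vertex $y$ of this cluster kept its position, then
$$|p'(x)-p(x^-)|\le|p'(x)-p'(y)|+|p(y)-p(x^-)|<\rho_{j+1},$$
a contradiction. So the cluster contributes at least $z$ to $M_t$, while it contains at most $z/h$ members. Summing over these clusters proves the claim. ∎

*Proof of Theorem 1.* Assign each loss to the first jump that causes it. A loss on level $j$ is *short* if this jump lies in $[\rho_j,\rho_{j+1})$, and *long* otherwise.

These intervals are disjoint, so a jump causes at most one short loss. Summing Lemma 2 over at most $\Lambda$ steps gives at most $2M+n/\Lambda^2$ short losses. Summing Lemma 7 over all steps and levels gives at most $M+hn/\Lambda^2$ long losses. With Lemma 6 and $I\ge m/2$,
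$$\frac{hm}{32}\le3M+\frac{(h+1)n}{\Lambda^2}.$$
As $\Lambda\to\infty$, we conclude that $M=\Omega(hn)$. ∎

## IV. An Optimal Deterministic Layout

**Theorem 2.** *Let $2\le L\le n$. Consider local updates to a bounded-degree tree that never exceeds $n$ vertices. A deterministic algorithm maintains area $O(|V|)$ and energy $O(L|V|)$ with $O(1+\log(\log n/\log L))$ amortized relocations per update. The relocated vertices travel an amortized total distance of $O(\sqrt n)$ per update.*

Over $n$ insertions, the relocations thus take $O(n^{3/2})$ energy. This is the same bound as for constructing the static layout of [1] once. From here on, the parameters of Section III are no longer in use.

### A. Reduction to Growing Trees

In the **growth problem**, $n$ is known in advance. A single vertex grows by leaf insertions and subdivisions to at most $n$ vertices. The layout may use area $O(n)$ and energy $O(Ln)$ throughout.

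**Lemma 8.** *Let $g\ge1$ be nondecreasing. Suppose the growth problem can be solved with $O(n\,g(n))$ relocations in total. Then local updates can be supported with area $O(|V|)$, energy $O(L|V|)$, and $O(g(2n))$ amortized relocations. The same holds for expected costs against an oblivious adversary.*

*Proof.* We work in epochs. If $T$ has $n_0$ vertices at the start of an epoch, the epoch lasts $\lceil n_0/2\rceil$ updates. Simulate the growth of $T$ with size bound $2n_0$, and then move each vertex to its simulated position.

During the epoch, we lay out a growing tree $T^+$ that contains a subdivision of $T$. Updates are translated as follows.

- A deletion leaves $T^+$ unchanged.
- To subdivide an edge of $T$, subdivide an edge of the corresponding path in $T^+$.
- To insert a leaf at $v$, look for an edge of $T^+$ at $v$ that the subdivision of $T$ does not use. If there is one, subdivide it and use the new vertex. Otherwise, insert a leaf at $v$ in $T^+$.

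The degree of $T^+$ stays at most $\Delta$. By the triangle inequality, the energy of $T$ is at most that of $T^+$. Moreover, $|V|=\Theta(n_0)$ throughout the epoch. The epoch costs $O(n_0\,g(2n_0))$, which we charge to the $\Omega(n_0)$ updates of the previous epoch. ∎

Each rebuild moves vertices a total distance of $O(n_0^{3/2})$, so the distance bound also carries over. We now consider only the growth problem.

### B. Cells and Clusters

Use a square whose area $N\in[4n,16n)$ is a power of four. Let $a_0$ be the least power of four that is at least $\max(L^2,\alpha)$, where $\alpha$ is a large constant depending on $\Delta$. If $a_0\ge N$, every layout in the square has energy $O(Ln)$, and no relocation is needed.

Otherwise, let $a_{j+1}$ be the largest power of four that is at most $\min(a_j^{1.2},N)$, ending with $a_h=N$. Except at the last level, $a_{j+1}\ge a_j^{1.1}$. Hence $h=O(1+\log(\log N/\log a_0))$.

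A **$j$-cell** is an aligned subsquare of area $a_j$. The cells form a hierarchy whose root is the whole square. For $0\le j<h$, set
$$b_j=\lceil a_j^{0.7}\rceil,\qquad k_j=\lfloor\tfrac1{10}\log a_j\rfloor,\qquad s_j=\Delta b_j2^{k_j}\le2\Delta a_j^{0.8}.$$

For each $j<h$, we maintain a separate partition of the tree into connected **$j$-clusters**. A new vertex picks one neighbor and joins that neighbor's cluster on every level. When a $j$-cluster reaches $s_j$ vertices, we *divide* it by Lemma 1 into new clusters with between $b_j$ and $\Delta b_j$ vertices each. All these choices are deterministic and independent of the layout.

A **$j$-piece** is a maximal set of vertices that share their $i$-cluster for every $i\ge j$. The pieces are nested, and a $j$-piece has at most $s_j$ vertices.

An assignment of vertices to $0$-cells is **coherent** if every $j$-piece is assigned within a single $j$-cell. The **span** of an edge is twice the side of the smallest cell that contains the $0$-cells of both its ends.

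**Lemma 9.** *In a coherent assignment, the total span of the edges is $O(Ln)$.*

*Proof.* An edge inside a $0$-piece has span $2\sqrt{a_0}=O(L)$. For any other edge, let $j$ be the highest level on which its ends lie in different clusters. Both ends lie in one $(j+1)$-cell, so the span is at most $2a_j^{0.6}$. At most $n/b_j$ edges join different $j$-clusters. These edges contribute at most $2n\sum_ja_j^{-0.1}=O(n)$ in total. ∎

### C. Eviction

The *load* of a cell is the number of vertices stored in it. Set $s_h=0$, $\tau_h=1/4$, and
$$\tau_j=\tau_{j+1}+\frac{s_{j+1}}{a_{j+1}}+\frac{s_j}{a_j}.$$
For large $\alpha$, we have $\tau_0+s_0/a_0\le1/2$. We maintain two invariants: the layout is coherent, and every $j$-cell has load at most $\tau_ja_j+s_j$. The root always satisfies its load bound.

The procedure $\text{Place}(X,Q')$ stores a $j$-piece $X$ in a $(j+1)$-cell $Q'$. It selects a least loaded $j$-cell $Q\subseteq Q'$. If $j=0$, it stores $X$ in free processors of $Q$. Otherwise, it calls $\text{Place}(Y,Q)$ for each $(j-1)$-piece $Y\subseteq X$ in turn.

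**Lemma 10.** *Suppose $Q'$ has load at most $(\tau_j-s_j/a_j)\,a_{j+1}$ before the call. Then, for $i\le j$, every $i$-cell that receives a vertex ends with load at most $\tau_ia_i$.*

*Proof.* By averaging, $Q$ starts with load at most $\tau_ja_j-s_j$. Its load therefore stays at most $\tau_ja_j$. For $j\ge1$ we have $\tau_j\le\tau_{j-1}-s_{j-1}/a_{j-1}$, so every recursive call satisfies the hypothesis. ∎

An insertion has two steps:

1. Store the new vertex in the $0$-cell of its chosen neighbor, and update the clusters. Let $Q_j$ be the $j$-cell that contains this $0$-cell.
2. For $j=h-1,\dots,0$, check whether $Q_j$ violates its load bound. If so, *evict* any $j$-piece $X$ from $Q_j$ and call $\text{Place}(X,Q_{j+1})$.

*Proof of Theorem 2.* Dividing a cluster only refines the pieces, and an evicted $j$-piece stays in its $(j+1)$-cell. Both steps therefore preserve coherence.

After step 1, only the cells $Q_j$ can violate their load bounds, each by at most one. One eviction repairs such a cell. When $Q_j$ is processed, $Q_{j+1}$ satisfies its load bound, which is exactly the hypothesis of Lemma 10. Placement thus creates no new violation. Both invariants hold, and Lemma 9 bounds the energy.

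Define the *excess* of level $j$ as the sum of $\max(0,\text{load}(Q)-\tau_ja_j)$ over all $j$-cells $Q$. Step 1 raises it by at most one. An eviction with its placement leaves the loads on higher levels unchanged, and by Lemma 10 it raises no other excess.

A $j$-piece $X$ is evicted only from a cell with excess above $s_j\ge|X|$. The eviction therefore lowers the excess of level $j$ by $|X|$. Hence at most $n$ vertices are evicted on each level, counted with multiplicity.

There are at most $hn$ relocations, and their total distance is at most $2n\sum_j\sqrt{a_{j+1}}=O(n^{3/2})$. Lemma 8 completes the proof. ∎

## V. A Las Vegas Layout

**Theorem 3.** *Consider local updates to a bounded-degree tree, chosen by an oblivious adversary. A randomized algorithm always maintains area $O(|V|)$ and energy $O(|V|)$, with $O(1)$ expected amortized relocations per update.*

We again solve the growth problem, using the cells and clusters of Section IV-B with $L=2$. Thus $a_0=O(1)$.

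### A. Random Homes

Every $j$-cluster carries a **label** in $\{1,\dots,a_{j+1}/a_j\}$, which selects a $j$-cell within a $(j+1)$-cell. The $h$ labels of a vertex's clusters determine a $0$-cell, called its **home**. The assignment of vertices to homes is coherent.

The initial $j$-cluster draws its label uniformly at random. When a cluster is divided, its parts *inherit* its label.

At its creation, each $j$-cluster also draws a **timer** $t$ uniformly from $\{1,\dots,k_j\}$. When its size reaches $\Delta b_j2^t$, it replaces its label by a fresh uniform one. If $t=k_j$, this happens just before the cluster is divided. All draws are independent.

A vertex is **changed** by an insertion if it is new or one of its labels is redrawn.

**Lemma 11.** *The expected number of changed vertices, summed over all insertions, is $O(n)$.*

*Proof.* The history of the clusters depends only on the update sequence. Consider a $j$-cluster that receives $d$ insertions during its life. It starts with at most $\Delta b_j$ vertices. Timer $t$ can therefore fire only if $\Delta b_j(2^t-1)\le d$, which implies $\Delta b_j2^t\le2d$.

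The values $\Delta b_j2^t$ that satisfy this bound sum to at most $4d$. The redraw thus changes at most $4d/k_j$ vertices in expectation. Summing over all clusters and levels gives $4n\sum_j1/k_j$. This is $O(n)$, because $\log a_j$ grows geometrically for $j<h$. ∎

We regard each draw of a label as a separate *label variable*. A level-$j$ variable passes to at most $s_j/b_j$ parts, and each part discards it before being divided. At any time, the number of vertices that carry it is therefore at most
$$w_j=s_j^2/b_j=O(a_j^{0.9}).\tag{2}$$

### B. Zones

The **demand** of a cell is the number of vertices whose home lies in it. A cell is **crowded** if the demand of one of its children exceeds that child's area. The **zones** are the maximal crowded cells, together with the $0$-cells that lie in no crowded cell.

The zones partition the square. The demand of a zone is at most its area, because the zone is either the root or a child of a cell that is not crowded.

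We store every vertex in the zone that contains its home. In a crowded zone, we lay out the induced forest by Fact 1. In any other zone, the positions are arbitrary.

**Lemma 12.** *This layout has energy $O(n)$ for every outcome of the random choices.*

*Proof.* Edges inside crowded zones have total length $O(n)$ by Fact 1. For any other edge, the smallest cell that contains the homes of both ends also contains their zones. The length of the edge is then at most its span under the assignment to homes. Apply Lemma 9. ∎

Crowded cells are rare. Fixing all timers determines which label variables each vertex carries at each time. The values of these variables remain independent and uniform.

**Lemma 13.** *Fix the timers, a time, and one label variable from each level. Let $x$ be the $0$-cell that these variables determine. The largest crowded cell containing $x$ at that time has expected area $O(1)$, where the area is taken as zero if there is no such cell.*

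The proof is in the Appendix.

### C. Updating the Layout

The **probes** of an insertion are the old and new homes of its changed vertices. For a probe $x$, let $Q(x)$ be the largest cell containing $x$ that is crowded before or after the insertion. If there is none, let $Q(x)=x$. We recompute the layout inside the cells $Q(x)$ and leave everything else in place.

*Proof of Theorem 3.* We first check that this update suffices. By maximality, each $Q(x)$ is a union of zones both before and after the insertion. A cell that starts or stops being crowded contains a probe $x$, so it lies in $Q(x)$. The zones outside these cells are therefore unchanged. They contain no probe, so their vertex sets and induced forests are unchanged too. Lemma 12 thus applies after every insertion.

The number of relocations is at most the total area of the cells $Q(x)$. Condition on the timers. The changed vertices are then fixed, and each probe is determined by a fixed choice of one label variable per level. Applying Lemma 13 before and after the insertion shows that $Q(x)$ has expected area $O(1)$.

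Each changed vertex gives at most two probes. By Lemma 11, the expected total number of relocations is $O(n)$. Lemma 8 completes the proof. ∎

## VI. Regrafting Subtrees

A regraft changes only one edge, but it is far more expensive than a local update.

**Theorem 4.** *For bounded-degree trees with at most $n$ vertices, local updates and regrafts can be supported deterministically with linear area, linear energy, and $O(\sqrt n)$ amortized relocations. Conversely, fix a positive integer $L$. For infinitely many $n$, every algorithm that always keeps the energy at most $Ln$ needs $\Omega(\sqrt n)$ expected amortized relocations. This holds for maximum degree three, unlimited area, and an oblivious adversary.*

*Proof.* For the upper bound, rebuild by Fact 1 in a square of linear area with at least $2|V|$ processors. Handle the next $\lceil\sqrt{|V|}\rceil$ updates without relocations, storing new vertices anywhere in the square, and then rebuild again. Each update adds $O(\sqrt{|V|})$ energy.

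For the lower bound, let $s\ge2$, $k=2^{18}L^2s$, and $n=2ks$. Divide a path of $ks$ vertices into $k$ *hosts* of $s$ consecutive vertices. Take $k$ further paths of $s$ vertices, called *guests*. Attach one guest by an endpoint to the first vertex of each host.

In each round, reassign the guests by a fresh uniform permutation, using $k$ regrafts. Successive rounds alternate between the second and the first vertex of each host, so the degree stays at most three.

Let $D=32Ls$. Call a guest *near* a host if, in the layout at the start of the round, it lies entirely within distance $3D$ of the host's first vertex. At most $(6D+1)^2/s\le k/4$ guests are near any host. The new permutation is independent of this layout. By Markov's inequality, with probability at least $2/3$, fewer than $3k/4$ hosts receive a near guest.

Suppose the round relocates fewer than $ks/16$ vertices. Call a host with its guest a *tight* pair if their edges, including the joining edge, have total length at most $D$. Each of the following applies to at most $k/16$ hosts:

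- The host's old pair was not tight.
- The old pair of its new guest was not tight.
- Its new pair is not tight.
- All vertices of the host, or all vertices of its new guest, were relocated.

For every other host, an unmoved host vertex is within $D$ of an unmoved vertex of its new guest. Both paths had diameter at most $D$ in the old layout, so the guest is near. At least $3k/4$ hosts therefore receive a near guest.

It follows that a round causes at least $\frac23\cdot\frac{ks}{16}$ relocations in expectation. This is $s/24=\Omega(\sqrt n)$ per regraft. Run $s$ rounds to amortize the initial insertions. By averaging, some fixed sequence of permutations attains the bound. ∎

## VII. Conclusion

For bounded-degree trees, the linear area and energy of light-first order can be maintained under local updates with exponentially fewer relocations than any depth-first order requires. Deterministic algorithms need $\Theta(\log\log n)$ amortized relocations, even if the average edge length may be as large as $2^{\sqrt{\log n}}$. Against an oblivious adversary, a constant number suffices in expectation.

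Two questions remain open. Our proof of Theorem 1 uses the area bound, and we do not know whether unlimited area permits constant deterministic cost. We also do not know whether the amortized bounds can be achieved for every single update.

## Appendix: Proof of Lemma 13

Condition also on the $h$ chosen label variables, which fixes $x$. Set
$$\eta_i=a_i^{-1/40},\qquad d_h=\tfrac14,\qquad d_i=d_{i+1}+\eta_i+w_i/a_i.$$
By (2), we have $d_0\le1$ for large $\alpha$. Call an $i$-cell *heavy* if its demand exceeds $d_ia_i$. The root is never heavy.

Fix an $i$-cell $Q$ with $i<h$, and reveal all labels of levels above $i$. They determine which vertices have their home in the parent of $Q$. Suppose the parent is not heavy.

Group these vertices by their level-$i$ label variable. By (2), each group has at most $w_i$ vertices. At most one group carries a conditioned variable. Every other group selects $Q$ independently with probability $a_i/a_{i+1}$.

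The demand of $Q$ is thus at most $w_i$ plus a sum of independent terms in $[0,w_i]$ whose mean is at most $d_{i+1}a_i\le a_i$. Bernstein's inequality gives
$$\Pr[Q\text{ is heavy and its parent is not}]\le q_i:=\exp\left(-\frac{\eta_i^2a_i}{3w_i}\right)=\exp\left(-\Omega(a_i^{0.05})\right).$$

Suppose the $(j+1)$-cell containing $x$ is crowded. Then one of its at most $a_{j+1}$ children is heavy. On the path from that child to the root, some cell is heavy while its parent is not. The $(j+1)$-cell is therefore crowded with probability at most $a_{j+1}\sum_{i=j}^{h-1}q_i$. The expected area in the lemma is at most
$$\sum_{j<h}a_{j+1}^2\sum_{i=j}^{h-1}q_i\le\sum_{i<h}(i+1)\,a_i^{2.4}\exp\left(-\Omega(a_i^{0.05})\right)=O(1).\qquad∎$$
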